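# A Short Proof of the Capacitated Comb Inequalities for the Single Truck and Trailer Routing Problem with Satellite Depots

Claude

*Autonomous unpublished manuscript*

The single truck and trailer routing problem with satellite depots (STTRPSD) calls for serving customers by capacitated truck trips, each of which returns to the satellite depot where it began. Belenguer et al. (2016) prove that two families of cuts, the capacitated H-comb and T-comb inequalities, are valid for this problem. Their proof for T-combs uses induction on the teeth, six cases, and a rerouting argument. We replace it with the sum of two inequalities, both obtained by counting the trips that visit the handle and stay inside a tooth. The proof covers any number of pairwise disjoint teeth, with the full bin packing right-hand side. It also allows the teeth to overlap, provided that no two share both a satellite depot and a node of the handle. We also prove the three H-comb inequalities, under their original hypotheses and without induction.

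*Keywords:* comb inequalities; valid inequalities; multiple depots; truck and trailer routing problem

## 1. Introduction

The single truck and trailer routing problem with satellite depots (STTRPSD) is a two-level relative of the capacitated vehicle routing problem (CVRP). On the first level, a truck tows a trailer from a main depot through a selection of satellite depots. On the second level, the truck leaves the trailer at a satellite depot, serves some customers, and comes back to it. The second level is therefore a capacitated routing problem with several depots.

Comb inequalities originate in the work of Chvátal (1973) and Grötschel and Padberg (1979) on the traveling salesman problem. Laporte and Nobert (1984) extend them to vehicle routing. Cornuéjols and Harche (1993) obtain different CVRP combs according to the position of the depot, and Lysgaard, Letchford, and Eglese (2004) use strengthened combs in a branch-and-cut algorithm.

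With several depots, different depots can occupy different parts of a comb. Benavent and Martínez (2013) define H-combs, with depots in the handle, and T-combs, with depots in the teeth, for the uncapacitated multidepot problem. Sundar and Rathinam (2015) lift T-combs with two-node teeth to a version with clustered customers, taking their validity from that work.

Belenguer et al. (2016) bring the truck capacity into both families. The validity of the resulting inequalities is the main theoretical result of their paper and consists of its Propositions 1–4. Most of the difficulty lies in Proposition 4, on T-combs. They prove a lemma for one tooth, add an auxiliary depot, and proceed by induction, removing a tooth and shrinking the handle. The inductive step sorts the maximal paths in the removed part of the handle into six cases. In the last case, a second feasible solution is constructed to show that the smaller inequality has slack. We know of no other proof for capacitated T-combs, and our comparison is with this one. We have not examined the original proofs for the uncapacitated case.

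In this paper we prove all four propositions from the definitions. For T-combs, a trip that visits the handle without leaving a tooth contributes nothing to the cut of that tooth. However, it crosses the handle, and it is not one of the trips needed for the customers of the handle that lie in no tooth. The loss at the tooth thus equals a gain at the handle, and this is the whole proof.

The closest antecedent is the one-tooth lemma of Belenguer et al. (2016), which counts trips according to the parts of the handle that they visit. Our contribution is to count the trips confined to each tooth, which handles all teeth at once. For H-combs we claim less. Our proof of Proposition 2 uses their observation on incompatible teeth, but applies it to a subset of the teeth and so needs no induction. Our proof of Propositions 1 and 3 is the classical parity argument for combs, included for completeness.

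Section 2 describes the model. Section 3 states the inequalities, and §4 concludes. The appendix contains the proofs.

## 2. Model and Notation

Let $V_d$ be the set of satellite depots and $V_c$ the set of customers. Customer $j$ has demand $q_j$, with $0<q_j\le Q_v$, where $Q_v$ is the truck capacity. A *trip* leaves a satellite depot, visits one or more distinct customers of total demand at most $Q_v$, and returns to the same depot. In a feasible STTRPSD solution, each customer belongs to exactly one trip. The first level plays no role in what follows.

Given a feasible solution, $x_e$ is the number of times that its trips traverse edge $e$; a trip with one customer traverses its edge twice. For an edge set $F$, write $x(F)=\sum_{e\in F}x_e$. For $S\subseteq V_c\cup V_d$, let $\delta(S)$ be the set of edges with exactly one end in $S$. An inequality is *valid* if every feasible solution satisfies it.

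For $S\subseteq V_c$, we use three quantities:

- $k(S)=\lceil\sum_{j\in S}q_j/Q_v\rceil$;
- $r(S)$, the least number of bins of size $Q_v$ into which the demands of $S$ can be packed, with $r(\varnothing)=0$;
- $m(S)$, the number of trips of the solution that visit at least one customer of $S$.

A trip *crosses* a set $S\subseteq V_c\cup V_d$ if it has a node in $S$ and a node outside $S$. Being closed, a trip traverses $\delta(S)$ an even number of times, and at least twice if it crosses $S$. Hence $x(\delta(S))$ is even, and

$$x(\delta(S))\ \ge\ 2\cdot(\text{number of trips that cross } S). \tag{1}$$

If $S\subseteq V_c$, every trip that visits $S$ crosses it, because its depot is outside $S$. These trips also pack the demands of $S$ into $m(S)$ bins. Therefore

$$x(\delta(S))\ \ge\ 2m(S)\ \ge\ 2r(S)\ \ge\ 2k(S),\qquad S\subseteq V_c. \tag{2}$$

## 3. Valid Inequalities

A comb consists of a handle $H$ and teeth $T_1,\dots,T_t$, with $t\ge1$, all subsets of $V_c\cup V_d$. We write

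$$H_i'=T_i\cap H,\qquad T_i'=T_i\setminus H,\qquad H^c=H\setminus\bigcup_{i=1}^tT_i.$$

All of the inequalities have the same left-hand side,

$$L=x(\delta(H))+\sum_{i=1}^t x(\delta(T_i)).$$

Propositions 1–4 are due to Belenguer et al. (2016), and we keep their numbering.

### 3.1. Capacitated H-Comb Inequalities

In a *capacitated H-comb*, the handle contains a satellite depot, the teeth are pairwise disjoint subsets of $V_c$, and all of the sets $H_i'$ and $T_i'$ are nonempty. Put

$$\kappa_i=k(H_i')+k(T_i'),\qquad g=\sum_{i=1}^t\big(r(H_i')+r(T_i')+r(T_i)\big).$$

Since $\lceil a+b\rceil\ge\lceil a\rceil+\lceil b\rceil-1$, we have

$$k(T_i)\ge\kappa_i-1. \tag{3}$$

Two teeth $T_i$ and $T_j$ are *incompatible* if $k(T_i\cup T_j)=k(T_i)+k(T_j)$.

**Proposition 1.** *For a capacitated H-comb with $t$ odd, the inequality $L\ge\sum_{i=1}^t(2\kappa_i-1)+1$ is valid.*

**Proposition 2.** *For a capacitated H-comb with pairwise incompatible teeth, the inequality $L\ge\sum_{i=1}^t2\kappa_i$ is valid.*

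**Proposition 3.** *For a capacitated H-comb with $g$ odd, the inequality $L\ge g+1$ is valid.*

### 3.2. Capacitated T-Comb Inequalities

In a *capacitated T-comb*, the handle consists of customers, the teeth are pairwise disjoint, each tooth meets both $H$ and $V_d$, and $H^c\ne\varnothing$.

Disjointness is not printed in the definition of Belenguer et al. (2016), but it is implicit in their paper. Their induction removes one tooth from the handle without changing the other sets $H_i'$, and their separation procedure selects disjoint teeth. Remark 1 in the appendix shows that the inequality can fail if overlaps are unrestricted. We need only a weaker condition.

**Proposition 4.** *Let $H\subseteq V_c$ and $T_1,\dots,T_t\subseteq V_c\cup V_d$. Suppose that no two teeth share both a satellite depot and a node of $H$. Then*

$$x(\delta(H))+\sum_{i=1}^t x(\delta(T_i))\ \ge\ 2r(H^c)+\sum_{i=1}^t2r(H_i') \tag{4}$$

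*is valid. In particular, (4) is valid for every capacitated T-comb.*

The proof uses no rounding, so it also applies to fractional combinations of trips. Let $x^R$ denote the vector of edge traversals of a trip $R$.

**Corollary 1.** *Let $H,T_1,\dots,T_t$ be as in Proposition 4, and give each possible trip $R$ a weight $\lambda_R\ge0$. If*

$$\sum_{R\text{ visits }S}\lambda_R\ \ge\ r(S)\qquad\text{for } S=H^c,H_1',\dots,H_t', \tag{5}$$

*then $x=\sum_R\lambda_Rx^R$ satisfies (4).*

Constraints of the form (5) are the route-based capacity constraints used for the CVRP by Baldacci, Christofides, and Mingozzi (2008). The corollary is a projection result in the spirit of Letchford and Salazar-González (2006).

## 4. Conclusions and Future Work

A capacitated T-comb inequality is the sum of a bound for the teeth and a bound for the handle, in which the numbers of trips confined to the teeth cancel. A similar exchange between teeth and handle proves the H-comb inequality for pairwise incompatible teeth. Neither argument involves the trailer, so both apply to multidepot and location-routing problems whose routes are trips in the sense of §2.

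Corollary 1 shows that (4) cannot improve a set partitioning relaxation over such trips that already satisfies (5). A question for future work is how much of the bound given by that relaxation can be recovered with T-combs in the edge variables alone.

## Appendix. Proofs of the Comb Inequalities

In the proof of each proposition, fix a feasible solution.

**Proof of Propositions 1 and 3.** Let $c_i$ be the sum of $x_e$ over the edges between $H_i'$ and $T_i'$. For different $i$, these edge sets are disjoint subsets of $\delta(H)$. Also, $x(\delta(H_i'))+x(\delta(T_i'))=x(\delta(T_i))+2c_i$. Hence, by (2),

$$L\ \ge\ \sum_{i=1}^t\big(c_i+x(\delta(T_i))\big)\ =\ \frac12\sum_{i=1}^t\big(x(\delta(H_i'))+x(\delta(T_i'))+x(\delta(T_i))\big)\ \ge\ g.$$

By (2) and (3), $g\ge\sum_{i=1}^t(2\kappa_i-1)$, and this sum has the parity of $t$. Because $L$ is even, any odd lower bound on $L$ can be raised by one. Both propositions follow. □

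**Proof of Proposition 2.** Call $T_i$ *deficient* if $m(T_i)<\kappa_i$, and let $s$ be the number of deficient teeth. By (2) and (3), a deficient tooth has $m(T_i)=k(T_i)=\kappa_i-1$. Thus (2) gives

$$\sum_{i=1}^t x(\delta(T_i))\ \ge\ \sum_{i=1}^t2\kappa_i-2s.$$

If $T_i$ is deficient, then $m(T_i)<\kappa_i\le m(H_i')+m(T_i')$. Some trip therefore visits both $H_i'$ and $T_i'$, and so crosses $H$. No trip visits two deficient teeth $T_i$ and $T_j$, since this would give

$$m(T_i\cup T_j)<m(T_i)+m(T_j)=k(T_i)+k(T_j)=k(T_i\cup T_j),$$

contrary to (2). Hence at least $s$ trips cross $H$, and $x(\delta(H))\ge2s$ by (1). Adding this to the bound for the teeth proves the claim. □

**Proof of Proposition 4.** Let $a_i$ be the number of trips that visit $H$ and have all of their nodes, including the depot, in $T_i$.

At least $r(H_i')$ trips visit $H_i'$, and each of them either crosses $T_i$ or is counted by $a_i$. By (1),

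$$\sum_{i=1}^t x(\delta(T_i))\ \ge\ \sum_{i=1}^t2r(H_i')-2\sum_{i=1}^ta_i. \tag{6}$$

No trip is counted for two teeth, because those teeth would share its depot and a node of $H$. No counted trip visits $H^c$, because $H^c$ meets no tooth. Hence $m(H)\ge m(H^c)+\sum_{i=1}^t a_i$, and by (2),

$$x(\delta(H))\ \ge\ 2r(H^c)+2\sum_{i=1}^ta_i. \tag{7}$$

The sum of (6) and (7) is (4). □

**Remark 1.** The hypothesis on overlaps cannot be dropped. Take satellite depots $d_1,d_2,d_3$, customers $u,v,w$ of unit demand, and $Q_v=2$. Let

$$H=\{u,v\},\qquad T_1=\{d_1,u\},\qquad T_2=\{d_1,d_3,u\}.$$

These sets meet every requirement for a capacitated T-comb except disjointness. For the solution with trips $(d_1,u,d_1)$ and $(d_2,v,w,d_2)$, the left-hand side of (4) is 4 and the right-hand side is 6.

**Proof of Corollary 1.** In the proof of Proposition 4, replace each number of trips by the total weight of those trips. Inequality (1) and the bound $x(\delta(H))\ge2m(H)$ hold for each trip separately, so they hold for nonnegative combinations. The bound $m(S)\ge r(S)$ is used only for $S=H^c,H_1',\dots,H_t'$, where it is assumption (5). Thus (6) and (7) still hold, and their sum is (4). □
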